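# A SHORT PROOF OF CLARK'S BOUND FOR THE RESTRICTED LEAST SQUARES PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark showed that his algorithm for least squares with $n$ non-negative parameters solves at most $2n$ unrestricted subproblems, provided that each failed optimality test fails for only one variable. This paper gives a short, self-contained proof of that theorem. One tangent inequality shows that a variable, once released, is never again held at zero, and the bound follows at once. No rank or non-degeneracy assumption is needed. An example shows that, under Clark's hypothesis, the bound is attained for every $n$.

## 1. Introduction

1.1. THE PROBLEM. Given an $m\times n$ matrix $X$ and a vector $y\in R^m$, the restricted least squares problem is

$$
\begin{aligned}
&\text{Minimize}\quad L(\lambda)=\|y-X\lambda\|^2,\\
&\text{subject to}\quad \lambda\geqslant 0.
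\end{aligned}
\tag{P}
$$

Waterman [9] reduces P to $2^n$ unrestricted subproblems, and Armstrong and Frome [1] search among these by branch and bound. Clark [2] directs the search by means of the Kuhn–Tucker conditions. Once it has a feasible solution, his algorithm is essentially the active set method of Lawson and Hanson [7, Chapter 23]. Disser and Mosis [6] show that the Lawson–Hanson method can take exponentially many steps.

Clark's main result [2, Theorem 4] is that his algorithm solves at most $2n$ subproblems if every failed optimality test fails for just one variable. Implementation is taken up in [3] and [4], whose full texts I have not seen. I know of no proof of the bound other than that in [2].

That proof has three stages. The first shows that successive feasible solutions improve. The second shows that a released variable is positive in all later feasible solutions. For this, an auxiliary subproblem is introduced for every other variable held at zero, a sign is determined in each of their solutions, and a convex combination is formed to reach a contradiction. The third stage bounds the number of zeros in each feasible solution and sums a recurrence for the work done between them.

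The idea that a released variable stays positive is Clark's, and the improvement argument is the standard one (compare [7, Lemma 23.17] and [2, Theorem 3]). The simplification is that the inequality used to prove improvement already gives the positivity, and gives it at the intermediate points as well. The auxiliary subproblems and their combination are then unnecessary. So is the recurrence, since each variable changes status at most twice. The reasoning is familiar in linear programming, where the only variable with negative reduced cost must be positive at every better feasible point. A related principle underlies Clarkson's algorithm [5]. None of these results is assumed below.

Section 2 describes the algorithm and Section 3 proves the bound. The later sections are not needed for the proof. Section 4 gives an example attaining the bound, Section 5 treats weaker hypotheses, and Section 6 concludes.

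1.2. NOTATION. A vector is *feasible* if it is non-negative. For $J\subseteq\{1,\dots,n\}$, the subproblem $P(J)$ is

$$
\text{Minimize } L(\lambda),\quad\text{subject to } \lambda_j=0 \text{ for } j\in J.
$$

To *solve* means to set $\lambda$ equal to the solution of $P(J)$ for the current $J$. If there are several solutions, one is fixed for each $J$. The number of subproblems solved, including the first, is $N$.

## 2. The algorithm

2.1. THE STEPS. Clark's algorithm [2, Section 2.5] can be written as follows. Every choice left open may be made arbitrarily.

1. Set $J\leftarrow\emptyset$ and solve.
2. While $\lambda$ is infeasible, add to $J$ an index $j$ with $\lambda_j<0$, and solve.
3. Set $\mu\leftarrow\lambda$ and $u\leftarrow\nabla L(\lambda)$. If $u\geqslant0$, stop.
4. Choose $k$ with $u_k<0$, set $J\leftarrow\{j\mid\lambda_j=0,\ j\ne k\}$, and solve. We say that $k$ is *released*.
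5. While $\lambda$ is infeasible, move $\mu$ towards $\lambda$ as far as feasibility allows, add to $J$ an index $j$ with $\lambda_j<0$ and $\mu_j=0$, and solve. When $\lambda$ is feasible, go to 3.

The move in step 5 replaces $\mu$ by $\mu+t(\lambda-\mu)$, where

$$
t=\min\left\{\frac{\mu_j}{\mu_j+|\lambda_j|}\;\middle|\;\lambda_j<0\right\},
$$

and the index added is one attaining this minimum. This is Clark's ratio rule. (He starts $\mu$ at a feasible point further along the same segment, which changes neither the end of the first move nor the indices eligible.)

2.2. TWO OBSERVATIONS. From the first visit to step 3 onwards, every step preserves the property

$$
\mu\geqslant0,\qquad \mu_j=0\quad\text{for } j\in J. \tag{1}
$$

Hence $L(\lambda)\leqslant L(\mu)$ after each solve. Each later update of $\mu$, in step 3 or step 5, moves it along the segment to $\lambda$. By convexity, *$L(\mu)$ never increases.*

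Next, let $a$ be a solution tested in step 3, and let $u=\nabla L(a)$. Then $a_j=0$ for $j\in J$, and $u_j=0$ for $j\notin J$. Thus $u_ja_j=0$ for every $j$, and the tangent inequality $L(x)\geqslant L(a)+u^{\mathrm T}(x-a)$ becomes

$$
L(x)\geqslant L(a)+u^{\mathrm T}x\qquad\text{for all } x\in R^n. \tag{2}
$$

In particular, if the algorithm stops at $a$, then $a$ solves P.

## 3. Complexity

LEMMA 1. *Suppose that $k$ is released at the feasible solution $a$, and fix $u=\nabla L(a)$. Then $u^{\mathrm T}\mu<0$ from the next update of $\mu$ onwards.*

PROOF. Let $b$ be the solution found in step 4. The point $a$ satisfies the constraints of that subproblem but does not solve it, because variable $k$ is free and $u_k\ne0$. So $L(b)<L(a)$.

For $j\ne k$, either $a_j=0$, and then $b_j=0$, or $a_j>0$, and then $u_j=0$. Hence (2) gives

$$
u_kb_k=u^{\mathrm T}b<0,
$$

so $b_k>0$. Thus $b$ is negative only where $a$ is positive. The next update therefore takes $\mu$ a positive fraction of the way from $a$ to $b$ (the whole way if $b$ is feasible). By convexity $L(\mu)<L(a)$, and this persists because $L(\mu)$ never increases. Now apply (2) with $x=\mu$. ∎

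THEOREM 1 (Clark). *Suppose that $u$ has at most one negative component at each visit to step 3. Then the algorithm stops at a solution of P, and $N\leqslant2n$.*

PROOF. When $k$ is released, $u_k$ is the only negative component of $u$. Since $\mu\geqslant0$, Lemma 1 forces $\mu_k>0$ from the next update of $\mu$ onwards. That update precedes any further change in $J$, so by (1) the index $k$ never returns to $J$.

An index can leave $J$ only by being released. Hence *each index enters $J$ at most once and leaves at most once.* The set $J$ changes between any two consecutive solves (in step 4, $k$ was in $J$ because $u_k\neq0$). So the algorithm stops, and by (2) it stops at a solution of P.

The indices in the final set $J$ have never left, so

$$
N\leqslant 1+2n-|J|.
$$

If this set is non-empty, then $N\leqslant2n$. If it is empty, then the solution found in step 1 was feasible, and $N=1$. ∎

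The proof allows zero multipliers, free variables which happen to vanish, and ties in step 5.

## 4. An example attaining the bound

THEOREM 2. *For every $n\geqslant1$ there is a problem P, with $X$ of full column rank, for which the hypothesis of Theorem 1 holds and $N=2n$ when step 2 follows Clark's rule of choosing the most negative variable.*

PROOF. Take

$$
L(\lambda)=\sum_{j=0}^{n}(\lambda_{j+1}-\lambda_j)^2,
$$

where $\lambda_0=1$ and $\lambda_{n+1}=-(n+1)$ are constants. The corresponding $(n+1)\times n$ matrix $X$ has full column rank, and

$$
\nabla L(\lambda)_j=2(2\lambda_j-\lambda_{j-1}-\lambda_{j+1}).
$$

The solution of each subproblem therefore interpolates linearly between the prescribed values.

Suppose first that step 2 chooses the least eligible index. For $J=\emptyset$ we have $\lambda_j=1-j(n+2)/(n+1)<0$ for $1\leqslant j\leqslant n$. For $J=\{1,\dots,r\}$ with $1\leqslant r<n$, the free variables interpolate between $0$ and $-(n+1)$, so all are negative. Thus steps 1 and 2 solve $n+1$ subproblems and end with $J=\{1,\dots,n\}$.

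Now let $J=\{r+1,\dots,n\}$, where $0\leqslant r\leqslant n-1$. The solution is feasible, with $\lambda_j=1-j/(r+1)>0$ for $1\leqslant j\leqslant r$. If $r\leqslant n-2$, the only non-zero components of the gradient are

$$
u_{r+1}=-\frac{2}{r+1},\qquad u_n=2(n+1).
$$

So the test fails only for $r+1$, which is released. If $r=n-1$, the only non-zero component is $u_n=2(n+1-1/n)>0$, and the algorithm stops. Hence $N=(n+1)+(n-1)=2n$.

Finally, multiply column $j$ of $X$ by $\varepsilon^{-j}$, where $\varepsilon>0$. In every subproblem this multiplies $\lambda_j$ by $\varepsilon^j$ and $u_j$ by $\varepsilon^{-j}$, so no sign changes. For small enough $\varepsilon$, the most negative variable in each of the $n$ passes through step 2 is the one of least eligible index. Clark's rule then produces the run just described. ∎

## 5. Extension to other problems

Sections 2 and 3 use only that $L$ is convex and differentiable on $R^n$ and that each $P(J)$ has a solution. Theorem 1 therefore holds for every such objective.

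Also, Lemma 1 places no restriction on the number of negative components of $u$. This gives a bound under a weaker hypothesis. The argument is that different feasible solutions fail the test on different sets of indices, a property known in the setting of unique sink orientations [8].

THEOREM 3. *Let $L$ be convex and differentiable on $R^n$, and let each $P(J)$ have a solution. If $u$ has at most $q$ negative components at each visit to step 3, then the algorithm stops at a solution of P, and*

$$
N\leqslant n+1+2\sum_{i=1}^{q}\binom ni .
$$

PROOF. For a tested solution $a$, put $V(a)=\{j\mid\nabla L(a)_j<0\}$. By Lemma 1, any solution $a'$ tested later is positive at some index of $V(a)$. But $a'$ vanishes on $V(a')$, so $V(a')\ne V(a)$. The number $R$ of releases is therefore at most $\sum_{i=1}^q\binom ni$.

There are $R$ departures from $J$, and hence at most $n+R$ entries. Thus $N\leqslant1+n+2R$, and the last solution is optimal by (2). ∎

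The case $q=n$ gives finite termination with no hypothesis on the tests.

## 6. Conclusion

Inequality (2) justifies the stopping rule, shows that each release leads to an improvement, and, under Clark's hypothesis, keeps each released variable positive. The bound $2n$ is then a count of entries to and departures from one index set. Section 4 shows that no smaller bound depending only on $n$ holds under that hypothesis.
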